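# Low-Rank Matrix Recovery with No Correspondence at All: The Sharp Threshold for Noise and Missing Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M$ be an $n\times m$ matrix of fixed rank $r\ge2$ with Gaussian factors, where $n^{\Omega(1)}\le m\le n$. Each entry receives Gaussian noise of size $\sigma$ and is kept with probability $p$. Then all positions are erased, so that only an unordered collection of numbers remains. We prove that recovering $M$ has a threshold at

$$p_*=n\sigma+1/m,$$

sharp up to a factor $n^{o(1)}$. Above the threshold, almost all rows and columns can be recovered to entrywise accuracy $n^{o(1)}\sigma$. Below it, no estimator recovers a positive fraction of them. A fully observed square matrix therefore tolerates noise up to about $1/n$, although its entries cannot be returned to their positions once the noise exceeds about $1/n^2$. In particular, a histogram of the entries with $n^{1+o(1)}$ bins determines almost all of the matrix, and this number of bins is optimal.

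## 1 Introduction

Tang, Chang, Ye and Zha [1] introduced matrix recovery with unknown correspondence (MRUC), in which a low-rank matrix $[A,B]$ is to be recovered after the rows of $B$ have been permuted. Their error bound covers one permutation and complete data, and assumes that $A$ and $B$ have nearly the same left singular vectors. Their experiments go much further, with many permutations, missing entries, and images whose pixel blocks are shuffled. These experiments raise the question of how much noise and deletion a low-rank matrix can survive when its correspondences are lost.

We answer this question in the case where every correspondence is lost. Let $u_1,\dots,u_n,v_1,\dots,v_m$ be independent $\mathcal N(0,I_r)$ vectors, as in the synthetic experiments of [1], and put

$$M_{ij}=\langle u_i,v_j\rangle,\qquad Y_{ij}=M_{ij}+\sigma Z_{ij},$$

with independent standard Gaussian $Z_{ij}$. Let $\Omega$ contain each position independently with probability $p$. We observe only the multiset

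$$\mathcal Y=\{Y_{ij}:(i,j)\in\Omega\}.\tag{1}$$

**Practical applications.** Model (1) describes a low-rank image with shuffled and missing pixels, one of the two applications that motivate [1]. Moreover, $\mathcal Y$ can be computed from any rearrangement of the observed entries. A recovery guarantee for (1) therefore holds for any number of permuted blocks, for shuffled tiles, and for shuffles chosen by an adversary.

**Relationship to matching problems.** Sharp noise thresholds are known for shuffled regression [2] and for matching several shuffled databases [3, 4], even with unknown covariance [5]. There the target is the permutation, and each database keeps its rows intact. Denoising under an unknown permutation is studied in [6] with a known design matrix. In (1) both factors are unknown, and no two numbers are known to share a row or a column.

**Related works.** Yao, Peng and Tsakiris [7] proved that a generic low-rank matrix is identifiable after each column is permuted, and they also studied missing entries. Their algorithms need many columns to share one permutation, and they leave a noise-robust treatment of the general case to future work. The closest result is due to Tsakiris [8]: the complete, exact multiset of entries determines a generic low-rank matrix up to row permutations, column permutations and transposition. That theorem is algebraic and gives no tolerance to noise. We know of no earlier noise threshold for (1).

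**Contributions of this work.** We locate the threshold for (1) jointly in the noise, the sampling rate and the shape of the matrix (Theorem 1). We deduce the number of histogram bins needed to determine a low-rank matrix (Corollary 1). We also show that the matrix can be recovered at noise levels where the correspondence cannot (Proposition 1). The MovieLens experiment in [1] suggested such a separation. Our results concern statistical limits: the estimator uses exhaustive search.

**Outline.** Section 2 states the results, Section 3 defines the estimator, and Section 4 concludes. The proofs are in Appendix A.

**Notations.** We write $L=\log n$. The relation $a\lesssim b$ means $a\le L^Cb$ for all large $n$, with $C$ independent of $n$. Thus $a\gtrsim1$ means that $a$ is at least a negative power of $\log n$. "With high probability" (w.h.p.) means with probability tending to one. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A *line* of a matrix is a row or a column. The two *clouds* are $\{u_i\}$ and $\{v_j\}$.

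## 2 Matrix Recovery from Unordered Entries

**What can be recovered once the positions are erased?** The data do not reveal the order of the rows or of the columns, and they do not distinguish $M$ from $M^\top$. We measure success accordingly.

**Definition 1.** For $\widehat M\in\mathbb R^{n\times m}$ and $\rho>0$, the overlap $\mathrm{ov}_\rho(\widehat M,M)$ is the largest $\theta\in[0,1]$ with the following property. Some submatrix of $M$ with at least $\theta n$ rows and $\theta m$ columns is, after its rows and columns are reordered, entrywise within $\rho$ of a submatrix of $\widehat M$ or of $\widehat M^\top$.

**Assumption 1.** The rank $r\ge2$ and a number $\epsilon\in(0,1/2)$ are fixed, $n\to\infty$, and

$$n^\epsilon\le m\le n,\qquad n^{-1/\epsilon}\le\sigma\le1,\qquad 0<p\le1.$$

**Theorem 1.** Under Assumption 1, let $p_*=n\sigma+1/m$.

**(a)** If $p\ge n^\epsilon p_*$, then w.h.p. the output of Algorithm 1 satisfies

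$$\mathrm{ov}_{n^\epsilon\sigma}(\widehat M,M)\ge1-4L^{-1/4}.$$

This remains true if the actual noise level is smaller than $\sigma$, or is zero.

**(b)** If $p\le n^{-\epsilon}p_*$, then $\mathrm{ov}_\rho(\widehat M,M)\to0$ in probability, for every estimator $\widehat M$ and every $\rho=o(n^{-1/r})$.

**Remark 1.** In (a) we have $n^\epsilon\sigma\le1/n=o(n^{-1/r})$. So at the single accuracy $\rho=1/n$, the best overlap jumps from $0$ to $1$ across the threshold.

**Remark 2.** For square matrices, (b) says that the data do not improve on the accuracy of a blind guess. Indeed, let $\rho=Kn^{-1/r}$ with $K\to\infty$ slowly. Cover the ball of radius $K^{1/4}$ by $N=o(n)$ cubes of side $K^{1/2}n^{-1/r}$. Two independent Gaussian clouds have expected total count discrepancy at most $\sqrt{2nN}=o(n)$ over these cubes. Matching points within cubes shows that an independent copy of $M$ has $\mathrm{ov}_\rho\to1$.

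Since the estimator reads only a histogram, the theorem also has content without noise.

**Corollary 1.** Let $m=n$ and fix $r\ge2$ and $\epsilon>0$. There is a deterministic family of at most $n^{1+\epsilon}$ intervals such that the numbers of entries of $M$ in these intervals determine a matrix $\widehat M$ with $\mathrm{ov}_{1/n}(\widehat M,M)\to1$ in probability. For any deterministic family of $o(n/\log n)$ intervals, the conclusion of Theorem 1(b) holds.

**Can the correspondence itself be recovered?** This requires much smaller noise.

**Proposition 1.** Under Assumption 1, suppose $\sigma\ge n^\epsilon/(nm)$. Any procedure, even one that is given $M$, returns in expectation only $o(pnm)$ of the observed values to their true positions.

For $m=n$ and constant $p$, the whole range $n^{-2+\epsilon}\le\sigma\le n^{-1-2\epsilon}$ thus permits recovery of the matrix, while almost no observed value can be placed in it.

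## 3 Algorithm

Throughout this section and Appendices A.1 and A.2, assume $p\ge n^\epsilon p_*$. Put

$$\eta=\epsilon/8,\qquad h=n^{4\eta}\sigma,\qquad \mu=1+nmh.$$

Then

$$\sigma/h=n^{-4\eta},\qquad nh\le n^{-4\eta},\qquad \mu\le2n^{-4\eta}pm.\tag{2}$$

**Signed histograms.** A *bin* is an interval $[kh,(k+1)h)$, $k\in\mathbb Z$, contained in $\{1/L\le|t|\le L\}$. Let $\mathcal B$ be the set of bins. Define $\phi:\mathbb R\to\mathbb R^{\mathcal B}$ by

$$\phi(t)=\begin{cases}\mathbf e_b&\text{if $t$ is in the left half of the bin $b$},\\-\mathbf e_b&\text{if $t$ is in the right half of the bin $b$},\\0&\text{if $t$ is in no bin}.\end{cases}$$

For $g\in\mathbb R^{\mathcal B}$ we abbreviate $g(t)=\langle g,\phi(t)\rangle$. For a matrix $X$, let $\Phi(X)=\sum_{i,j}\phi(X_{ij})$, and let $w(X)$ count the entries of $X$ that lie in some bin. The data enter only through

$$\widehat\Phi=\frac1p\sum_{y\in\mathcal Y}\phi(y).$$

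The signs remove the smooth part of the histogram and keep its fluctuations. Fitting a histogram in place of an assignment was used for unlabeled distances by Huang and Dokmanić [9].

**Candidates.** Let $\mathcal G=\{x\in n^{-3}h\,\mathbb Z^r:\|x\|\le L\}$, so that $\log|\mathcal G|=O(L)$. A *candidate* is an $n\times m$ matrix $M'=(\langle x_i,y_j\rangle)$ together with its factors $x_i,y_j\in\mathcal G$. With $C_0$ the constant of Lemma 2 below, a candidate is *regular* if:

- **(R1)** Its $n+m$ factors are at pairwise distance at least $n^{-1-\eta}$.
- **(R2)** Each bin contains at most $L^2$ entries of each line and at most $L^5\mu$ entries in total. Also $w(M')\ge(1-L^{-1/2})nm$.
- **(R3)** Every submatrix $X$ of $M'$ satisfies $\|\Phi(X)\|\le L^{C_0}\sqrt{nm}$.

Regularity does not depend on the data. A regular candidate is *consistent* if

$$\langle\widehat\Phi,\Phi(X)\rangle\ge w(X)-n^{1-\eta}m\quad\text{for every submatrix $X$ of $M'$.}\tag{3}$$

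> **Algorithm 1 (signed histogram fitting).**
> 1. Compute $\widehat\Phi$.
> 2. Output any consistent candidate. If there is none, output $0$.

The search takes time $e^{O(n\log n)}$.

**Remark 3.** The following heuristic explains the threshold. A true entry contributes $1$ on average to its own score $\langle\widehat\Phi,\phi(M_{ij})\rangle$, while the score has variance about $\mu/p$. A row of $m$ entries stands out when $m\gg\mu/p$.

**Remark 4.** The difficulty is to exclude false candidates. A candidate has as many free parameters as $M$ has random variables, which defeats a direct union bound. We take a union bound only over a small random sample of the candidate's columns, and treat its rows by symmetrization (Lemma 5). The use of a small sample is in the spirit of Maurey's empirical method [10] and of the fingerprints of Kleitman and Winston [11].

## 4 Conclusion

Low rank suffices to recover a noisy, incomplete Gaussian matrix from its unordered entries, down to the sampling rate $n\sigma+1/m$ and no further. Recovery is possible far beyond the noise level at which the entries can be matched to positions.

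Several questions remain open. We do not know whether the threshold can be reached in polynomial time, or whether the last $o(1)$ fraction of lines can be recovered there. Rank one and growing rank are not covered. Finally, part (a) applies to every kind of shuffle, but part (b) concerns complete erasure of the positions, and shuffles that keep blocks intact may tolerate more noise.

## A Appendix

### A.1 Proof of the Recovery Guarantee

A centered Gaussian $\xi$ of any variance has, on $\{|t|\ge1/(2L)\}$, a density bounded by $L$ whose derivative is bounded by $2L^2$. Hence, for every bin $b$ and every $g\in\mathbb R^{\mathcal B}$,

$$\mathbb P(\xi\in b)\le Lh,\qquad \mathbb E\,g(\xi)^2\le Lh\|g\|^2,\qquad\|\mathbb E\,\phi(\xi)\|^2\lesssim h^3.\tag{4}$$

For $0<t\le h$ we also have

$$\mathbb P(\xi\text{ is within $t$ of a discontinuity of }\phi)\lesssim t/h.\tag{5}$$

Put $\rho_0=n^\eta h\le n^{-1-3\eta}$. We use four auxiliary results, proved in Appendix A.2. The first excludes accidental structure in the factors.

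**Lemma 1.** There is a constant $s$ such that the following hold w.h.p.

1. The $n+m$ true factors have norm at most $L/2$ and pairwise distance at least $2n^{-1-\eta}$.
2. For each cloud, each hyperplane through $0$ and each $t>0$, at most a fraction $t+m^{-1/3}$ of the cloud is within distance $t$ of the hyperplane.
3. There are no matrix $T$ with $\|T\|\le n$ and $2s$ distinct true factors $z_1,z_1',\dots,z_s,z_s'$ such that $\|Tz_k-z_k'\|\le\rho_0$ for all $k$.
4. There are no rows $i_1,\dots,i_s$, distinct columns $(j_{kl})_{k,l\le s}$ and vectors $x_k,y_l\in\mathcal G$ such that, for all $k,l$, the numbers $M_{i_kj_{kl}}$ and $\langle x_k,y_l\rangle$ lie in a common bin.

The second describes the signed histogram of the true matrix.

**Lemma 2.** There is a constant $C_0$ such that the following hold w.h.p.

1. $M$ satisfies (R2), and each bin contains at most $L^5\mu$ entries of $Y$.
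2. $\big\|\sum_{i,j}\alpha_i\beta_j\phi(M_{ij})\big\|\le L^{C_0}\sqrt m\,\|\alpha\|\,\|\beta\|_\infty$ for all $\alpha\in\mathbb R^n$ and $\beta\in\mathbb R^m$.
3. $|\langle\Phi(M),\Phi(X)\rangle-w(X)|\le\frac12n^{1-\eta}m$ for every submatrix $X$ of $M$.

The third removes the noise and the deletions.

**Lemma 3.** W.h.p., every submatrix $X$ of every regular candidate satisfies

$$|\langle\widehat\Phi-\Phi(M),\Phi(X)\rangle|\le\tfrac12n^{1-\eta}m.$$

The fourth is the main step. Every substantial part of a consistent candidate contains a piece of the truth.

**Proposition 2.** For every $C_1>0$ there is $C_2$ such that the following holds w.h.p. Let $X$ be any submatrix of any consistent candidate with $w(X)\ge L^{-C_1}nm$. Then there are

- an ordering $(\mathcal U,\mathcal V)$ of the two clouds,
- a matrix $G$ with $\|G\|,\|G^{-1}\|\le L^{C_2}$, and
- sets $I$ of at least $L^{-C_2}n$ rows and $J$ of at least $L^{-C_2}m$ columns of $X$,

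such that

$$\operatorname{dist}(Gx_i,\mathcal U)\le L^{C_2}h\quad(i\in I),\qquad \operatorname{dist}(G^{-\top}y_j,\mathcal V)\le L^{C_2}h\quad(j\in J).$$

**Proof of Theorem 1(a).**

*A consistent candidate exists.* Round the true factors to $\mathcal G$. Each entry changes by $\lesssim n^{-3}h$, so by (5), w.h.p. no value $\phi(M_{ij})$ changes. The rounded matrix is regular by Lemma 1(1) and Lemma 2(1,2). It satisfies (3) by Lemma 2(3) and Lemma 3.

*Every consistent candidate is correct.* Let $\widehat M=(\langle x_i,y_j\rangle)$ be consistent. Call a line *good* if at most a fraction $L^{-1/4}$ of its entries lie in no bin. By (R2), at most a fraction $L^{-1/4}$ of the rows, and of the columns, are not good. Apply Proposition 2 with $C_1=1$ to the submatrix of good rows and good columns. We obtain $\mathcal U,\mathcal V,G,I,J$ and an exponent $C_2$.

By (R1), distinct factors of $\widehat M$ cannot be sent within $\rho_0$ of the same point by a matrix whose inverse has norm $\lesssim1$. In particular, if $\mathcal U=\{v_j\}$, then $m\ge|I|\gtrsim n$. So for either ordering we have $|\mathcal U|\le n$ and $|\mathcal V|\lesssim m$.

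Let

$$I_0=\{i\in[n]:\operatorname{dist}(Gx_i,\mathcal U)>\rho_0\},$$

and suppose $|I_0|\ge2L^{-1/4}n$. The columns in $J$ are good, so the submatrix on $I_0\times J$ has $w\ge L^{-C_2-1}nm$. Apply Proposition 2 to it, with $C_1=C_2+1$. We obtain $\mathcal U',\mathcal V',G'$ and sets $I'\subset I_0$ and $J'\subset J$.

For $j\in J'$, choose $z_j\in\mathcal V$ and $z_j'\in\mathcal V'$ at distance $\lesssim h$ from $G^{-\top}y_j$ and $G'^{-\top}y_j$, respectively. Both assignments are injective. The matrix $T=G'^{-\top}G^\top$ satisfies

$$\|T\|\lesssim1,\qquad\|Tz_j-z_j'\|\lesssim h.$$

Among any $3s$ pairs with $z_j\ne z_j'$, there are $s$ disjoint ones. Lemma 1(3) therefore gives $z_j=z_j'$ for all but at most $3s$ indices. Hence $\mathcal V'=\mathcal V$ and $\mathcal U'=\mathcal U$.

The points with $z_j=z_j'$ form a fraction $\gtrsim1$ of $\mathcal V$. By Lemma 1(2), we can choose $r$ of them, each at distance $\gtrsim1$ from the span of the previous ones. Their matrix has an inverse of norm $\lesssim1$, so $\|T-I_r\|\lesssim h$. Since $G=T^\top G'$, we get $\|G-G'\|\lesssim h$. Every $i\in I'$ then has $\operatorname{dist}(Gx_i,\mathcal U)\lesssim h$, which contradicts $I'\subset I_0$.

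Thus $|I_0|<2L^{-1/4}n$. The same argument, using the good rows $I$, shows that fewer than $2L^{-1/4}m$ columns have $\operatorname{dist}(G^{-\top}y_j,\mathcal V)>\rho_0$.

The remaining rows and columns are matched injectively to $\mathcal U$ and $\mathcal V$. On them, $\widehat M_{ij}=\langle Gx_i,G^{-\top}y_j\rangle$ is within $2L\rho_0\le n^\epsilon\sigma$ of the corresponding entry of $M$ or $M^\top$. If $\mathcal U=\{u_i\}$, the overlap is at least $1-2L^{-1/4}$. Otherwise, injectivity forces $m\ge(1-2L^{-1/4})n$, and the overlap is at least $(1-2L^{-1/4})^2$. ∎

### A.2 Proofs of the Auxiliary Results

We use the inequalities of Chernoff, Bernstein and McDiarmid [12], and three further standard facts. Below, the $\varepsilon_i$ are independent uniform signs.

*Symmetrization and contraction* [12]. If $\xi_1,\dots,\xi_k$ are i.i.d., and $\psi$ is $1$-Lipschitz with $\psi(0)=0$, then

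$$\mathbb E\sup_f\sum_i\psi(f(\xi_i))\le k\sup_f\mathbb E\,\psi(f(\xi_1))+2\,\mathbb E\sup_f\Big|\sum_i\varepsilon_if(\xi_i)\Big|.\tag{6}$$

*Matrix Khintchine inequality* [13]. For fixed $d_1\times d_2$ matrices $A_j$,

$$\mathbb E\Big\|\sum_j\varepsilon_jA_j\Big\|\le\Big(2\log(d_1+d_2)\sum_j\|A_j\|^2\Big)^{1/2}.\tag{7}$$

*Complete subgraphs.* In a bipartite graph of density $\theta$, choose $k$ independent uniform vertices on each side. By two applications of Jensen's inequality, all $k^2$ pairs are edges with probability at least $\theta^{k^2}$.

When we bound the expectation of a quantity that is at most a power of $n$, we ignore events of probability $n^{-\omega(1)}$.

**Proof of Lemma 1.** Part 1 is a union bound, using $n^2(n^{-1-\eta})^r\to0$.

For part 2, each slab has Gaussian measure at most $t$. Slabs have bounded VC dimension, so the empirical measures deviate uniformly by $O(m^{-1/2})$ in probability.

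For part 3, work on the event of part 1 and replace $T$ by a point of a $(\rho_0/L)$-net. The net has size $n^{O(1)}$, independently of $s$. For a fixed net point, the probability that some $s$ disjoint pairs fit to within $2\rho_0$ is at most

$$(2n)^{2s}(C\rho_0^r)^s\le(4Cn^{-6\eta})^s.$$

A large constant $s$ suffices.

For part 4, condition on the $u_i$. Entries in distinct columns are then independent. By (4), the probability is at most $n^s|\mathcal G|^{2s}(mLh)^{s^2}$. By (2), this tends to zero for a large constant $s$. ∎

The next lemma says that the entries of a line are almost uncorrelated at scale $h$, even though they depend on only $r$ random variables.

**Lemma 4.** With probability $1-n^{-\omega(1)}$ over the $v_j$, for all $\beta\in\mathbb R^m$ and $g\in\mathbb R^{\mathcal B}$,

$$\mathbb E_{u\sim\mathcal N(0,I_r)}\Big(\sum_j\beta_j\,g(\langle u,v_j\rangle)\Big)^2\lesssim h\|\beta\|^2\|g\|^2.$$

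The same holds with the two clouds interchanged.

**Proof.** Assume $\|g\|=1$ and put $c_{jk}=\mathbb E_u[g(\langle u,v_j\rangle)g(\langle u,v_k\rangle)]$. By (4), $|c_{jk}|\le Lh$.

For $j\ne k$, let $\Delta_{jk}=\operatorname{dist}(v_k,\mathbb Rv_j)$. Choose a unit vector $e\perp v_j$ with $\langle e,v_k\rangle=\Delta_{jk}$. The function $g$ has integral zero on each bin, so $F(t)=\int_{-\infty}^tg$ satisfies $|F(t)|\le h|g(t)|$. Gaussian integration by parts in the direction $e$ gives

$$c_{jk}=\Delta_{jk}^{-1}\,\mathbb E_u\big[\langle e,u\rangle\,g(\langle u,v_j\rangle)\,F(\langle u,v_k\rangle)\big].$$

Since $\langle e,u\rangle$ is independent of $\langle u,v_j\rangle$, Cauchy–Schwarz and (4) yield

$$|c_{jk}|\le Lh\min\{1,h/\Delta_{jk}\}.$$

This bound does not depend on $g$.

Given $v_j$, the minima are independent over $k\ne j$. Each has mean $\lesssim h$, because $r\ge2$ makes $\Delta_{jk}$ at least the absolute value of a standard Gaussian. Their sum has mean $o(1)$ by (2), so it is at most $L^2$ with probability $1-n^{-\omega(1)}$. The symmetric matrix $(c_{jk})$ then has absolute row sums, and hence norm, at most $Lh(1+L^2)$. The argument only used that the cloud has at most $n$ points, so it applies to both clouds. ∎

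**Proof of Lemma 2.**

*Part 1.* Given the factor of a line, its entries are independent Gaussians. By (4), the expected number of them in a bin is at most $nLh\le1$. So with probability $1-n^{-\omega(1)}$, all these counts are at most $L^2$.

Given the $v_j$, the rows are independent, and the expected total count in a bin is at most $L\mu$. Chernoff's inequality, applied to the row counts truncated at $L^2$, bounds every total by $L^5\mu$. The same proof applies to $Y$.

Finally, $M_{ij}$ has a bounded density, since $\mathbb E\|v_j\|^{-1}<\infty$, and it has variance $r$. It therefore lies in no bin with probability $O(1/L)$. Markov's inequality gives the bound on $w(M)$.

*Part 2.* Let $A_j$ be the $n\times|\mathcal B|$ matrix whose $i$th row is $\phi(M_{ij})$. We must bound

$$Q=\sup_{\|\alpha\|=\|g\|=1}\sum_j|\alpha^\top A_jg|.$$

Given the $u_i$, the $A_j$ are i.i.d., and Lemma 4 gives $\mathbb E|\alpha^\top A_jg|\lesssim\sqrt h$. The matrix $A_j^\top A_j$ is diagonal and lists the bin counts of column $j$, so $\|A_j\|\le L$. By (6) with $\psi=|\cdot|$, and by (7),

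$$\mathbb E\,Q\lesssim m\sqrt h+\sqrt m\lesssim\sqrt m.$$

Markov's inequality gives the claim.

*Part 3.* For $X$ on $I\times J$, expand

$$\langle\Phi(M),\Phi(X)\rangle=\sum_{(i,j)\in I\times J}\ \sum_{k,l}\langle\phi(M_{kl}),\phi(M_{ij})\rangle.$$

The terms with $(k,l)=(i,j)$ sum to $w(X)$. The terms with $k=i$ and $l\ne j$, taken over the whole matrix, have expected total absolute value at most $nm^2Lh$.

For the terms with $k\ne i$, let $S$ be a uniformly random subset of $[n]$, and put $g_S=\sum_{k\notin S}\sum_l\phi(M_{kl})$. These terms sum to

$$4\,\mathbb E_S\sum_{i\in I\cap S}\sum_{j\in J}g_S(M_{ij}).$$

Condition on $S$, on the $v_j$, and on the $u_k$ with $k\notin S$. Then $g_S$ is fixed. By (6), Lemma 4 and (4),

$$\mathbb E\max_J\sum_{i\in S}\Big|\sum_{j\in J}g_S(M_{ij})\Big|\lesssim n\sqrt{mh}\,\|g_S\|+\sum_j\mathbb E\Big|\sum_{i\in S}\varepsilon_ig_S(M_{ij})\Big|\lesssim\big(n\sqrt{mh}+m\sqrt{nh}\big)\|g_S\|.$$

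Also $\mathbb E\|g_S\|\le\sqrt n\,\mathbb E\,Q\lesssim\sqrt{nm}$. So the largest error over all $I,J$ has expectation $\lesssim nm\sqrt{nh}\le n^{1-2\eta}m$. Markov's inequality finishes the proof. ∎

**Proof of Lemma 3.** Put $D_{ij}=\phi(Y_{ij})-\phi(M_{ij})$. By (5) with $t=\sigma L$, we have $\mathbb E\|D_{ij}\|^2\lesssim\sigma/h$. This holds for any noise level at most $\sigma$.

Two terms in different rows are independent given the $v_j$. Two different terms in one row are independent given the $u_i$. In both cases, (4) bounds the expected inner product by $\lesssim h^3$. Hence

$$\mathbb E\|\Phi(Y)-\Phi(M)\|^2\lesssim nm\sigma/h+(nm)^2h^3\lesssim n^{1-4\eta}m.$$

By Markov's inequality and (R3), w.h.p. $|\langle\Phi(Y)-\Phi(M),\Phi(X)\rangle|\le\frac14n^{1-\eta}m$ for all the matrices $X$ in question.

Now condition on a matrix $Y$ satisfying Lemma 2(1), and fix $g=\Phi(X)$. Then

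$$\langle\widehat\Phi-\Phi(Y),g\rangle=\sum_{i,j}\big(p^{-1}\mathbf 1_{(i,j)\in\Omega}-1\big)g(Y_{ij}).$$

The terms are independent and centered. By (R2), they are $\lesssim\mu/p$ in absolute value. Their total variance is at most $p^{-1}L^5\mu\|g\|^2\lesssim\mu nm/p$. By Bernstein's inequality, the sum exceeds $\frac14n^{1-\eta}m$ in absolute value with probability at most $2e^{-t}$, where by (2)

$$t\gtrsim n^{1-2\eta}mp/\mu\gtrsim n^{1+2\eta}.$$

There are only $e^{O(nL)}$ choices of $X$, so a union bound applies. ∎

The next lemma shows that correlation between two histograms must come from individual lines. Two lines *share* a bin if each has an entry in it.

**Lemma 5.** Let $\gamma=L^{-C_1}/2$. There are $\kappa,\delta,\tau\gtrsim1$ such that the following holds w.h.p. Let $X$ be any submatrix of any regular candidate with $\langle\Phi(M),\Phi(X)\rangle\ge\gamma nm$. Then at least $\kappa n/2$ rows of $M$ are *linked* to $X$. Here a row is linked if it shares at least $\tau m$ bins with some row of $X$ or, when $m>\delta n$, with some line of $X$.

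**Proof.** Set

$$\kappa=\frac{\gamma^2}{4L^{4C_0}},\qquad\delta=\frac{\kappa^2}{L^2},\qquad\zeta=\frac\kappa{L^2},\qquad\tau=\frac{\delta\gamma\zeta}{L^4},\qquad\delta'=\min\Big\{1,\frac{\delta n}m\Big\}\ge\delta.$$

Let $a_i=\sum_j\phi(M_{ij})$ and $\psi(t)=\min\{1,|t|\}$.

*Step 1: a bound for each short list of columns.* Fix a list $D$ of at most $2\delta n$ vectors from $\mathcal G$. For $x\in\mathcal G$, define

$$b_x=\sum_{y\in D}\phi(\langle x,y\rangle),\qquad q_x(a)=\frac{\langle a,b_x\rangle}{\delta'\gamma m},\qquad\tilde q_x=q_x\mathbf 1_{|q_x|\le\zeta}.$$

Retain only those $x$ with $\|b_x\|^2\le L^2m$. Let $\mathcal S$ consist of the sets $S$ of at most $n$ such vectors with $\|\sum_{x\in S}b_x\|\le L^{C_0}\sqrt{nm}$. Put

$$H_D=\max_{S\in\mathcal S}\ \sum_{i=1}^n\psi\Big(\sum_{x\in S}\tilde q_x(a_i)\Big).$$

Condition on vectors $v_j$ satisfying Lemma 4. The $a_i$ are then i.i.d., with $\mathbb E\langle a_i,g\rangle^2\lesssim mh\|g\|^2$. Thus

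$$\mathbb E\,q_x^2\lesssim h,\qquad\mathbb E\Big(\sum_{x\in S}q_x\Big)^2\lesssim nh.$$

It follows that

$$\mathbb E\,\psi\Big(\sum_{x\in S}\tilde q_x\Big)\le\mathbb E\Big|\sum_{x\in S}q_x\Big|+\sum_{x\in S}\mathbb P(|q_x|>\zeta)\lesssim\sqrt{nh}.$$

This is $o(\kappa)$ by (2). Bernstein's inequality and $\log|\mathcal G|=O(L)$ also give

$$\mathbb E\max_x\Big|\sum_i\varepsilon_i\tilde q_x(a_i)\Big|=O\Big(\sqrt{nL\max_x\mathbb E\,q_x^2}+\zeta L\Big)=o(\kappa).$$

Each $S$ has at most $n$ elements, so the last supremum in (6) is at most $n$ times this maximum. Hence $\mathbb E\,H_D=o(\kappa n)$, uniformly in $D$.

Changing one $a_i$ changes $H_D$ by at most $1$. For fixed $c>0$ and large $n$, McDiarmid's inequality gives $\mathbb P(H_D\ge c\kappa n)\le e^{-c^2\kappa^2n}$. The number of lists is $e^{O(\delta nL)}=e^{o(\kappa^2n)}$. So for every fixed $c>0$, w.h.p.

$$H_D<c\kappa n\quad\text{for all }D.\tag{8}$$

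*Step 2: a candidate with few links violates (8).* Fix $M$ satisfying Lemma 2, and let $X$ be as in the statement. The scores $\omega_i=\langle a_i,\Phi(X)\rangle/m$ satisfy $\sum_i\omega_i\ge\gamma n$. By Lemma 2(2) and (R3), they also satisfy $\sum_i\omega_i^2\le L^{4C_0}n$. By Cauchy–Schwarz, at least $\kappa n$ scores are at least $\gamma/2$. Suppose that a set $R$ of at least $\kappa n/2$ of these rows contains no linked row.

Keep each column of $X$ independently with probability $\delta'$, and call the result $X_0$. For $i\in R$, put

$$f_i=\frac{\langle a_i,\Phi(X_0)\rangle}{\delta'\gamma m}.$$

Its mean over this sampling is at least $1/2$. We claim that $\mathbb E\,\psi(f_i)\ge c_0$ for an absolute constant $c_0>0$.

This is immediate if $\delta'=1$. Otherwise $m>\delta n$, so row $i$ shares fewer than $\tau m$ bins with each column of $X$. By (R2), $f_i$ is then a sum of independent terms bounded by $L^4\tau/(\delta'\gamma)\le\zeta\le1$. Writing $\nu=\operatorname{Var}f_i$ and using $\mathbb Ef_i^2\ge1/4$, we get

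$$\mathbb Ef_i^4\le8(\mathbb Ef_i)^4+8(3\nu^2+\nu)\le64(\mathbb Ef_i^2)^2.$$

The Paley–Zygmund inequality now bounds $\mathbb P(|f_i|\ge1/4)$ below by an absolute constant, which proves the claim.

With probability $1-n^{-\omega(1)}$, at most $2\delta n$ columns are kept. Hence some outcome $X_0$ has at most $2\delta n$ columns and satisfies $\sum_{i\in R}\psi(f_i)\ge c_0\kappa n/4$.

Let $D$ list the column factors of this $X_0$, and let $S$ be the set of its row factors. Then $S\in\mathcal S$ by (R2) and (R3). Each row $i\in R$ shares fewer than $\tau m$ bins with each row of $X$, so $|q_x(a_i)|\le\zeta$ for all $x\in S$. Therefore $f_i=\sum_{x\in S}\tilde q_x(a_i)$, and $H_D\ge c_0\kappa n/4$. This contradicts (8). ∎

**Proof of Proposition 2.** We work on the events of Lemmas 1, 3 and 5. All probabilities in this proof refer to auxiliary choices of indices.

By (3) and Lemma 3, $\langle\Phi(M),\Phi(X)\rangle\ge\gamma nm$, so Lemma 5 applies. Choose a partner line for each linked row. If most partners are columns, transpose $X$. This can happen only when $m\gtrsim n$, and it accounts for the second ordering of the clouds. We may therefore assume that $\gtrsim n$ rows of $M$ have rows of $X$ as partners. The number $m'$ of columns of $X$ then satisfies $\tau m\le m'\lesssim m$.

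For each such row $i$, let $x^{(i)}$ be the factor of its partner. Choose one pair of entries in each shared bin. This gives an injective map $\pi_i$ from at least $\tau m$ columns of $X$ into $[m]$, such that

$$\langle x^{(i)},y_j\rangle\ \text{ and }\ M_{i,\pi_i(j)}\ \text{ lie in a common bin.}$$

For all other rows, let $\pi_i$ be the empty map. The pairs $(i,j)$ for which $\pi_i(j)$ is defined have density $\gtrsim1$ in $[n]\times[m']$.

*Step 1: many of the maps agree.* Choose $i_1,\dots,i_s$ and $j_1,\dots,j_s$ independently and uniformly. With probability $\gtrsim1$, all $s^2$ values $\pi_{i_k}(j_l)$ are defined. When they are, Lemma 1(4) forces two of them to coincide.

By injectivity, a coincidence $\pi_{i_k}(j_l)=\pi_{i_{k'}}(j_{l'})$ with $l\ne l'$ has probability at most $1/m'$. This is negligible, since $m\ge n^\epsilon$. Hence, for independent uniform $i,i',j$, the values $\pi_i(j)$ and $\pi_{i'}(j)$ are defined and equal with probability $\gtrsim1$.

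Fix an $i'$ for which this bound holds, and write $\pi=\pi_{i'}$. We obtain a set $\mathcal E\subset[n]\times[m']$ of density $\gtrsim1$ on which

$$|\langle x^{(i)},y_j\rangle-\langle u_i,v_{\pi(j)}\rangle|\le h.\tag{9}$$

*Step 2: the agreement is linear.* Choose $i_1,\dots,i_{r+1}$ and $j_1,\dots,j_{r+1}$ independently and uniformly. All pairs $(i_k,j_l)$ lie in $\mathcal E$ with probability $\gtrsim1$.

Consider the sequences $u_{i_1},\dots,u_{i_r}$ and $v_{\pi(j_1)},\dots,v_{\pi(j_r)}$. By Lemma 1(2) and the injectivity of $\pi$, the probability that they are defined and that some term is within $t$ of the span of its predecessors is $\lesssim t+m^{-1/3}$. Choose $t\gtrsim1$ so that this is less than half of the preceding probability.

By averaging, we can fix the first $r$ rows and the first $r$ columns with three properties:

- neither sequence has such a term;
- all $r^2$ pairs of fixed indices lie in $\mathcal E$;
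- $\gtrsim n$ rows are adjacent in $\mathcal E$ to all the fixed columns, and $\gtrsim m$ columns are adjacent to all the fixed rows.

Let $U_0,V_0,P_0,Q_0$ be the $r\times r$ matrices with rows $u_{i_k}$, $v_{\pi(j_k)}$, $x^{(i_k)}$ and $y_{j_k}$, respectively. All four have norm $\lesssim1$, and so do $U_0^{-1}$ and $V_0^{-1}$. Put

$$G=V_0^{-1}Q_0,\qquad H=U_0^{-1}P_0.$$

For the adjacent rows $i$ and columns $j$, (9) gives

$$\|Gx^{(i)}-u_i\|\lesssim h,\qquad\|Hy_j-v_{\pi(j)}\|\lesssim h.$$

It also gives $\|P_0Q_0^\top-U_0V_0^\top\|\le rh$, and so $\|HG^\top-I_r\|\lesssim h$. Thus $G$ is invertible, with $\|G^{-1}\|\lesssim1$ and $\|H-G^{-\top}\|\lesssim h$.

Finally, the $u_i$ are separated by Lemma 1(1), so these rows $i$ have distinct partners in $X$. The partners and the adjacent columns are the required sets. ∎

### A.3 Proofs of the Lower Bounds

We first show that any positive overlap requires an amount of information linear in $n$. Write $\Theta$ for the collection of all true factors.

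**Lemma 6.** Let $\mathcal D$ be any data with mutual information $I(\Theta;\mathcal D)=o(n)$. If $\rho=o(n^{-1/r})$, then every estimator based on $\mathcal D$ has $\mathrm{ov}_\rho\to0$ in probability.

**Proof.** Fix $\theta>0$. Let $\mathcal A$ be the event that $\mathrm{ov}_\rho(\widehat M,M)\ge\theta$ and that Lemma 1(2) holds. That part of Lemma 1 does not involve $p$ or $\sigma$.

First let $\widehat M$ be deterministic. On $\mathcal A$, the matched columns of $M$ include $r$ whose factors have determinant at least a constant $c=c(\theta,r)>0$ in absolute value. There are at most $2n^{2r}$ choices of these columns, their partners and the orientation of $\widehat M$.

Fix such a choice and condition on the $v_j$. Every matched $u_i$ lies in a fixed union of at most $n$ parallelepipeds. Their total volume is at most $n(2\rho)^r/c=o(1)$. At least $\theta n$ of the independent $u_i$ must lie there, so for large $n$,

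$$\mathbb P(\mathcal A)\le2n^{2r}\,2^n\big(n(2\rho)^r/c\big)^{\theta n}\le e^{-n}.$$

The same bound holds whenever $\widehat M$ is independent of $\Theta$. For an estimator based on $\mathcal D$, apply data processing to the indicator of $\mathcal A$, comparing the joint law with the product of its marginals. This gives

$$\mathbb P(\mathcal A)\le\frac{I(\Theta;\mathcal D)+\log2}{n}\to0.$$

Since Lemma 1(2) holds w.h.p., the claim follows. ∎

**Proof of Theorem 1(b).**

*Reduction to a histogram.* We use the convolution property of discrete Gaussians, as in [14]. Let $\varphi_a$ be the density of $\mathcal N(0,a^2)$, and let $\Lambda=(\sigma/L)\mathbb Z$. For $a\ge\sigma/2$, Poisson summation gives, uniformly in $t$,

$$\sum_{\lambda\in\Lambda}\varphi_a(\lambda-t)=(L/\sigma)\big(1+O(e^{-L^2})\big).$$

Given $M$, draw independent points $\lambda_{ij}\in\Lambda$ with probabilities proportional to $\varphi_{\sigma/\sqrt2}(\lambda-M_{ij})$. We have the identity

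$$\varphi_{\sigma/\sqrt2}(\lambda-t)\,\varphi_{\sigma/\sqrt2}(y-\lambda)=\varphi_\sigma(y-t)\,\varphi_{\sigma/2}\big(\lambda-\tfrac{t+y}2\big).$$

Summing it over $\lambda$ shows that $\lambda_{ij}+\mathcal N(0,\sigma^2/2)$ is within total variation distance $O(e^{-L^2})$ of $\mathcal N(M_{ij},\sigma^2)$.

W.h.p. all $|\lambda_{ij}|\le L^3$, and this range contains $K\lesssim1/\sigma$ lattice points. For each such point $\lambda$, let $N_\lambda$ count the positions with $\lambda_{ij}=\lambda$, and let $B_\lambda$ count those that lie in $\Omega$. Up to $o(1)$ in the total variation distance of the joint law with $\Theta$, the data $\mathcal Y$ can be simulated from $B=(B_\lambda)$. By Lemma 6, it suffices to prove $I(\Theta;B)=o(n)$.

*Three information bounds.* We can describe $B$ by listing its counts, or by listing the observed lattice points. This gives

$$I(\Theta;B)\lesssim1/\sigma,\qquad I(\Theta;B)\lesssim1+pnm.\tag{10}$$

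For a third bound, suppose $p\le1/2$. Given $N=(N_\lambda)$, the $B_\lambda$ are independent $\mathrm{Bin}(N_\lambda,p)$ variables, independent of $\Theta$. By [15, Theorem 1],

$$\mathrm{KL}\big(\mathrm{Bin}(k,p)\,\|\,\mathrm{Poi}(kp)\big)\le p^2/(1-p)\le p.$$

Changing the Poisson mean from $kp$ to $\nu$ adds $kp\log(kp/\nu)-kp+\nu\le(kp-\nu)^2/\nu$ to this divergence. Comparing $B$ with independent Poisson variables of means $p\,\mathbb EN_\lambda$ therefore gives

$$I(\Theta;B)\le I(N;B)\le pK+p\sum_\lambda\frac{\operatorname{Var}N_\lambda}{\mathbb EN_\lambda}.$$

Let $q_\lambda=\sup_u\mathbb P(\lambda_{11}=\lambda\mid u_1=u)$. Positions in different rows and different columns are independent. Positions in one line are independent given its factor. Hence

$$\operatorname{Var}N_\lambda\le\big(1+(n+m)q_\lambda\big)\,\mathbb EN_\lambda.$$

For $\lambda=k\sigma/L$ with $k\ne0$, we have $q_\lambda\le2(\sigma/L)\sup_a\varphi_a(\lambda)\le1/|k|$. So $\sum_\lambda q_\lambda=O(L)$, and

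$$I(\Theta;B)\lesssim p/\sigma+pn.\tag{11}$$

*Conclusion.* Suppose $p\le n^{-\epsilon}(n\sigma+1/m)$. If $n\sigma\le1/m$, then $pnm\le2n^{1-\epsilon}$, and we use the second bound in (10). Otherwise $p/\sigma\le2n^{1-\epsilon}$. We then use (11) when $p\le n^{-\epsilon/2}$, and the first bound in (10) when $p>n^{-\epsilon/2}$. In every case $I(\Theta;B)\lesssim n^{1-\epsilon/2}$, which is $o(n)$. ∎

**Proof of Corollary 1.** We may assume $\epsilon<1/2$. Apply Theorem 1(a) with $p=1$, $\sigma=n^{-1-\epsilon}/2$ and actual noise zero. Algorithm 1 reads only the counts in $O(Ln^{1+\epsilon/2})$ half-bins. For the converse, $o(n/\log n)$ counts have total entropy $o(n)$, so Lemma 6 applies. ∎

**Proof of Proposition 1.** List the observed values $y_1,y_2,\dots$ in uniformly random order. Given these values and $M$, the true injection $\chi$ from observations to positions has posterior weight proportional to

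$$\prod_k\varphi_\sigma(y_k-M_{\chi(k)}).$$

Call $\chi$ *tame* if all these residuals are at most $\sigma L$ in absolute value. With probability $1-o(1)$, independently of $\Omega$, all $|Z_{ij}|\le L$ and all $|M_{ij}|\le L^2$. On this event the true injection is tame. Its complement contributes $o(pnm)$ to the expectation.

Call a position $c$ *crowded* if at least $L$ other positions $c'$ satisfy $|M_c-M_{c'}|\le\sigma/L$. Dividing $[-L^2,L^2]$ into intervals of length $\sigma/L$ shows that only $\lesssim1/\sigma$ positions are not crowded. This is $o(nm)$, so these positions also contribute $o(pnm)$.

Now fix an observation $k$ and a crowded position $c$. Take a tame $\chi$ with $\chi(k)=c$, and compose it with the transposition of $c$ and a nearby position $c'$. This changes the logarithm of the weight by at most $3$. The resulting injection sends $k$ to $c'$, so it determines both $c'$ and $\chi$. Hence the posterior probability that $\chi$ is tame and $\chi(k)=c$ is at most $e^3/L$. Summing over the observations gives a contribution of at most $e^3pnm/L=o(pnm)$. ∎
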